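\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\radius}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Learning Narrow ReLU Networks One Point at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Dou, Goel, Klivans, and Meka proved that, for constant $k$, an arbitrary
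signed sum of $k$ ReLUs can be learned in polynomial time from Gaussian examples.
We give a short, elementary proof of their theorem. The exponent in our running
time is $O(k)$, which matches the best known.

The earlier proofs first look for the neurons, or for a subspace that captures
them. We instead contract the moment tensors with the point at which a prediction
is wanted. This leaves a moment problem on the real line, and the prediction is
read off from the solutions of some $k\times k$ linear systems.
\end{abstract}

\tableofcontents

\section{Introduction}

A one-hidden-layer ReLU network of width $k$ is a function
\begin{equation}\label{eq:f}
    f(x)=\sum_{i=1}^k\lambda_i\,\relu(\iprod{u_i,x}),
    \qquad \relu(a)=\max(a,0),
\end{equation}
with $u_1,\ldots,u_k\in\mathbb{S}^{d-1}$ and $\lambda\in\R^k$. A learner is told
$k$ and a bound $\radius\ge1$ on $\norm{\lambda}_1$. It receives independent
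examples $(x,y)$ with $x\sim\mathcal{N}(0,\Id)$ and $y=f(x)$, and it must produce
a function $\wh f$ of small mean squared error. The difficulty is that the $u_i$
may be arbitrarily close together while the $\lambda_i$ have both signs. Neurons
can then almost cancel, and the parameters cannot be recovered.

Chen, Dou, Goel, Klivans, and Meka~\cite[Theorem 1.1]{CDGKM} showed that mean
squared error $\epsilon$ can nevertheless be reached, with probability $1-\delta$,
in time $(d\radius/\epsilon)^{h(k)}\log(1/\delta)$ for
$h(k)=k^{O(\log^2k)}$.\footnote{Their statement suppresses $\radius$, which is
introduced in their Section 2.1 and appears in the bound proved in their Section 4.
Some such normalization is necessary, as observed in~\cite{DK}. For $u'$ close to
$u$, the network
$\relu(\iprod{u,x})+\relu(\iprod{u',x})-\relu(\iprod{u+u',x})$ vanishes outside a
set of tiny measure, yet a large multiple of it is far from zero in $L_2$.}
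We give a simple proof of this theorem, with $h(k)=O(k)$ and with an error bound
that holds at every input.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1/2]$. There is an algorithm with running time and
sample complexity $(d\radius/\epsilon)^{O(k)}\cdot\log(1/\delta)$ that outputs a
function $\wh f$, computable in time $(d\radius/\epsilon)^{O(k)}$, such that with
probability at least $1-\delta$,
\[
    |\wh f(x)-f(x)|\le\sqrt{\epsilon/d}\cdot\norm{x}
    \qquad\text{for all }x\in\R^d.
\]
In particular, $\E[(\wh f(x)-y)^2]\le\epsilon$.
\end{theorem}

\noindent The algorithm tolerates independent mean-zero label noise
(Remark~\ref{rem:noise}). As in the statement of~\cite{CDGKM}, the hypothesis is
not required to be a network. Their algorithm does return one, so in
Section~\ref{sec:proper} we also show how to convert $\wh f$ into a network of
width $k$ within their time bound. That section is not needed for
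Theorem~\ref{thm:main}.

\subsection{Technical overview}

\paragraph{Contracting with the test point.}
As in earlier work, we estimate the tensors
$T_\ell=\sum_i\lambda_iu_i^{\otimes\ell}$ for $\ell=1$ and for even $\ell\le4k$.
Suppose we are then asked for the value of $f$ at a unit vector $v$. Writing
$a_i=\iprod{u_i,v}$, we have
\[
    f(v)=\sum_i\lambda_i\,\relu(a_i)
    \qquad\text{and}\qquad
    \iprod{T_\ell,v^{\otimes\ell}}=\sum_i\lambda_ia_i^\ell .
\]
So we want to integrate $\relu$ against a signed measure with $k$ atoms in
$[-1,1]$, and we know some of its low moments. The ambient space plays no further
role.

\paragraph{From ReLUs to rational functions.}
Approximating $\relu$ by a fixed polynomial would require moments whose order grows
with the accuracy. We use instead the identity
\[
    \relu(a)=\frac a2+\frac1\pi\int_0^\infty\frac{a^2}{a^2+s^2}\,ds .
\]
After passing to a Riemann sum (Lemma~\ref{lem:riemann}), it is enough to compute
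$F(s)=\sum_i\lambda_ia_i^2/(a_i^2+s^2)$ at polynomially many values of $s$, none of
them too small.

\paragraph{A linear system whose conditioning is irrelevant.}
We have $F(s)=\iprod{b,p}$, where $p$ solves a symmetric $k\times k$ system $Hp=b$
whose entries are formed from the known moments (Lemma~\ref{lem:hankel}). The
vector $p$ lists the coefficients of a polynomial that interpolates $1/(t+s^2)$ at
the nodes $a_i^2$. Its formula divides by the distances $a_i^2+s^2$ from the nodes
to the pole, and never by a distance between two nodes. Hence $p$ stays bounded
when neurons collide.

The matrix $H$ may be singular, so we cannot expect to find $p$. We do not need to,
because any other solution $q$ gives the same answer:
\[
    \iprod{b,q}=\iprod{Hp,q}=\iprod{p,Hq}=\iprod{p,b}.
\]
The same calculation works for a bounded approximate solution, and ridge regression
finds one (Lemma~\ref{lem:ridge}). Algorithm~\ref{alg:main} gives the whole
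procedure.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{PointwiseLearn} (with $n=\lceil\radius\sqrt{d/\epsilon}\,\rceil$
and $\eta,\zeta$ as in~\eqref{eq:params})}
\label{alg:main}
For $\ell=1,2,4,6,\ldots,4k$, compute an estimate $\wh T_\ell$ of $T_\ell$ to
Frobenius error $\zeta$ (Lemma~\ref{lem:moments})\;
Output these tensors. They define $\wh f$ by $\wh f(0)=0$ and, for $x\ne0$, by the
steps below\;
\BlankLine
$\wh m_\ell\gets\iprod{\wh T_\ell,(x/\norm{x})^{\otimes\ell}}$ for each $\ell$, and
$\wh b\gets(\wh m_{2j})_{j\in[k]}$\;
\For{$s=\frac1n,\frac2n,\ldots,n$}{
    $\wh H_s\gets(\wh m_{2j+2j'}+s^2\,\wh m_{2j+2j'-2})_{j,j'\in[k]}$\;
    $q_s\gets(\wh H_s^2+\eta^2\,\Id)^{-1}\wh H_s\wh b$\;
}
$\wh f(x)\gets\norm{x}\cdot\bigl(\frac12\wh m_1+\frac1{\pi n}\sum_s\iprod{\wh b,q_s}\bigr)$\;
\end{algorithm}

\subsection{Related work}

\paragraph{Earlier proofs.}
The proof in~\cite{CDGKM} contracts the moment tensors along a random direction and
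removes clusters of neurons over several rounds and at several scales. Two simpler
proofs followed.

Chen and Narayanan~\cite{CN} use one round and one scale, and obtain time
$(dk\radius/\epsilon)^{O(k^2)}$. Their argument involves a random contraction, a
clustering of the neurons, a polynomial that isolates a cluster, two levels of PCA,
a search over a net, and validation.

The closest work is that of Diakonikolas and Kane~\cite{DK}, who obtain time
$(dk/\epsilon)^{O(k)}$ for $\radius=1$ with a polynomial as the hypothesis. The
insight that the moments of order $O(k)$ control the whole network, with no
clustering, is theirs. They find a subspace by PCA. They then bound the high-order
moments lost in projecting onto it, using the Jacobi--Trudi formula and
tensor-valued Schur polynomials. Finally they estimate the Hermite expansion of $f$
on the subspace up to degree $\mathrm{poly}(1/\epsilon)$, using
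hypercontractivity, and bound its tail.

Our proof shares with these only the estimation of the low-order tensors.
Everything after that step is replaced by a Riemann sum, a telescoping sum, and the
symmetry of $H$. In particular, it has no subspace, no clusters, no search, and no
moment of order above $4k$, even in the analysis.

\paragraph{Other algorithms and lower bounds.}
The algorithm of~\cite{CKM} is polynomial in $d$ but exponential in $1/\epsilon$.
Positive output weights were treated in~\cite{DKKZ}. That case can now be solved in
time polynomial in all parameters~\cite{Zheng,DDWZ}, as can the case of a constant
number of negative weights~\cite{LY}. For arbitrary signs, algorithms that see the
labels only through correlations $\E[y\,\phi(x)]$ need complexity
$d^{\Omega(k)}$~\cite{DKKZ} (see also~\cite{GGJKK}). Ours is such an algorithm.

\paragraph{Moment problems and rational approximation.}
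Our one-dimensional tools are classical. Discretizing the integral above is a
standard way to approximate $|a|$ by rational functions~\cite[Chapter 25]{Tre}.
When $H$ is invertible, $F(s)=b^\top H^{-1}b$ is an instance of Nuttall's compact
formula for Pad\'e approximants~\cite{Nut,BG}; see~\cite{GM} for the related theory
of quadrature. The telescoping sum is Newton's interpolation formula for
$1/(t+s^2)$. Wu and Yang~\cite{WY} used Newton interpolation to compare atomic
probability measures through their moments without separation, and~\cite{DWYZ}
applied this to one-dimensional projections of Gaussian mixtures. The scalars
$\iprod{T_\ell,v^{\otimes\ell}}$ are used in~\cite{DK} to verify a tensor identity
and in~\cite{DDWZ} to test candidate neurons. Our contribution is to take $v$ to be
the test point, and to observe that a regularized Pad\'e formula then gives a
stable prediction for weights of either sign.

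\section{Technical Preliminaries}

\paragraph{Notation.}
We write $\norm{\cdot}$, $\norm{\cdot}_{\rm op}$, and $\norm{\cdot}_F$ for the
Euclidean, operator, and Frobenius norms, and $[k]=\{1,\ldots,k\}$. Running times
count operations on real numbers. Let $L=\{1\}\cup\{2,4,6,\ldots,4k\}$. The
\emph{moment tensors} of the network~\eqref{eq:f} are
\[
    T_\ell\triangleq\sum_{i=1}^k\lambda_i\,u_i^{\otimes\ell},\qquad \ell\in L .
\]

\paragraph{ReLUs and rational functions.}
For an integer $n\ge1$, let $S_n=\{j/n: j\in[n^2]\}$.

\begin{lemma}\label{lem:riemann}
For every $a\in[-1,1]$,
\[
    \Bigl|\relu(a)-\frac a2-\frac1{\pi n}\sum_{s\in S_n}\frac{a^2}{a^2+s^2}\Bigr|
    \le\frac2{\pi n}.
\]
\end{lemma}

\begin{proof}
For $s>0$ let $r(s)=a^2/(a^2+s^2)$. Then
$\relu(a)-a/2=|a|/2=\frac1\pi\int_0^\infty r$. As $r$ is nonincreasing,
$\frac1n\sum_{s\in S_n}r(s)$ lies between $\int_{1/n}^nr$ and $\int_0^\infty r$.
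These two integrals differ by at most $2/n$, because $r(s)\le\min(1,s^{-2})$.
\end{proof}

\section{Pointwise Learning in Time \texorpdfstring{$d^{O(k)}$}{d\^{}O(k)}}
\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. Fix an integer $n\ge1$ and set
\begin{equation}\label{eq:params}
    B\triangleq kn^{2k},\qquad
    \eta\triangleq\frac1{20n^2B^2},\qquad
    \zeta\triangleq\frac{\eta}{2kn^2}=\frac1{40k^3n^{4k+4}} .
\end{equation}

\subsection{Estimating the moment tensors}

The samples are used only in the following standard lemma. Its proof is a variance
calculation, given in full in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $\xi\in(0,1)$ and $\delta\in(0,1/2]$. With
$\mathrm{poly}(d^k,k,\radius,1/\xi)\cdot\log(1/\delta)$ samples and time, one can
compute tensors $\wh T_\ell$ such that, with probability at least $1-\delta$,
$\norm{\wh T_\ell-T_\ell}_F\le\xi$ for all $\ell\in L$.
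\end{lemma}

\subsection{A linear system with a bounded solution}

\begin{lemma}\label{lem:hankel}
Let $a_1,\ldots,a_k,\lambda_1,\ldots,\lambda_k\in\R$, let
$m_\ell=\sum_i\lambda_ia_i^\ell$, and let $s\ge1/n$. Define
\[
    b=(m_{2j})_{j\in[k]},\qquad
    H_s=(m_{2j+2j'}+s^2m_{2j+2j'-2})_{j,j'\in[k]} .
\]
Then there is $p\in\R^k$ such that
\[
    \norm{p}\le B,\qquad H_sp=b,\qquad
    \iprod{b,p}=\sum_{i=1}^k\lambda_i\,\frac{a_i^2}{a_i^2+s^2}.
\]
\end{lemma}

\begin{proof}
Define the polynomials
\[
    Q_j(t)=\prod_{i=1}^j\frac{a_i^2-t}{a_i^2+s^2}\quad(0\le j\le k),
    \qquad
    P(t)=\sum_{j=1}^k\frac{Q_{j-1}(t)}{a_j^2+s^2}.
\]
Since $Q_{j-1}-Q_j=(t+s^2)\,Q_{j-1}/(a_j^2+s^2)$, summing over $j$ gives
$(t+s^2)P(t)=1-Q_k(t)$. Hence $P(a_i^2)=1/(a_i^2+s^2)$ for all $i$.

As $\deg P<k$, we can let $p\in\R^k$ be its vector of coefficients. The sum of the
absolute values of the coefficients is a submultiplicative norm on polynomials.
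Each factor of $Q_j$ has norm $(a_i^2+1)/(a_i^2+s^2)\le n^2$, and also
$1/(a_j^2+s^2)\le n^2$. So $\norm{p}\le\norm{p}_1\le\sum_{j=1}^kn^{2j}\le B$.

Finally, let $z_i=(1,a_i^2,\ldots,a_i^{2k-2})^\top$. Then
\[
    b=\sum_i\lambda_ia_i^2\,z_i,\qquad
    H_s=\sum_i\lambda_ia_i^2(a_i^2+s^2)\,z_iz_i^\top,\qquad
    \iprod{z_i,p}=P(a_i^2)=\frac1{a_i^2+s^2},
\]
which gives both identities.
\end{proof}

\subsection{Solving the system with noise}

\begin{lemma}\label{lem:ridge}
Let $H,\wh H\in\R^{k\times k}$ be symmetric, and suppose that $Hp=b$ with
$\norm{p}\le B$. If $\norm{\wh H-H}_{\rm op}\le\eta$ and $\norm{\wh b-b}\le\eta$,
then $q=(\wh H^2+\eta^2\,\Id)^{-1}\wh H\wh b$ satisfies
\[
    |\iprod{\wh b,q}-\iprod{b,p}|\le10\,\eta B^2 .
\]
\end{lemma}

\begin{proof}
The vector $q$ minimizes the ridge objective
$w\mapsto\norm{\wh Hw-\wh b}^2+\eta^2\norm{w}^2$. As $B\ge1$, the value of this
objective at $p$ is at most $(\eta B+\eta)^2+\eta^2B^2\le(3\eta B)^2$. Therefore
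$\norm{q}\le3B$ and $\norm{\wh Hq-\wh b}\le3\eta B$, and so
$\norm{Hq-b}\le3\eta B+\eta\norm{q}+\eta\le7\eta B$. By symmetry of $H$ we have
$\iprod{b,q}=\iprod{p,Hq}$. Thus
\[
    |\iprod{\wh b,q}-\iprod{b,p}|
    =|\iprod{\wh b-b,q}+\iprod{p,Hq-b}|
    \le3\eta B+7\eta B^2\le10\,\eta B^2.\qedhere
\]
\end{proof}

\subsection{Combining the steps}

The next lemma is deterministic. We allow $\norm{u_i}<1$ in it for use in
Section~\ref{sec:proper}.

\begin{lemma}\label{lem:combine}
Let $f$ have the form~\eqref{eq:f} with $\norm{u_i}\le1$ and
$\norm{\lambda}_1\le\radius$. If $\norm{\wh T_\ell-T_\ell}_F\le\zeta$ for all
$\ell\in L$, then the function $\wh f$ that Algorithm~\ref{alg:main} builds from
the $\wh T_\ell$ satisfies $|\wh f(x)-f(x)|\le\radius\norm{x}/n$ for all
$x\in\R^d$.
\end{lemma}

\begin{proof}
Both functions are positively homogeneous, so assume $\norm{x}=1$. Put
$a_i=\iprod{u_i,x}\in[-1,1]$, and define $m_\ell$, $b$, and $H_s$ as in
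Lemma~\ref{lem:hankel}. Then $m_\ell=\iprod{T_\ell,x^{\otimes\ell}}$, so
$|\wh m_\ell-m_\ell|\le\zeta$ for $\ell\in L$ by Cauchy--Schwarz. Hence
$\norm{\wh b-b}\le\sqrt k\,\zeta\le\eta$, and
$\norm{\wh H_s-H_s}_{\rm op}\le k(1+n^2)\zeta\le\eta$ for all $s\in S_n$. By
Lemmas~\ref{lem:hankel} and~\ref{lem:ridge},
\[
    \Bigl|\iprod{\wh b,q_s}-\sum_i\lambda_i\frac{a_i^2}{a_i^2+s^2}\Bigr|
    \le10\,\eta B^2=\frac1{2n^2}\qquad\text{for all }s\in S_n .
\]
On the other hand, applying Lemma~\ref{lem:riemann} to each $a_i$ gives
\[
    \Bigl|f(x)-\frac{m_1}2
    -\frac1{\pi n}\sum_{s\in S_n}\sum_i\lambda_i\frac{a_i^2}{a_i^2+s^2}\Bigr|
    \le\frac{2\radius}{\pi n}.
\]
As $|S_n|=n^2$, $\zeta\le1/(40n)$, and $\radius\ge1$, we conclude that
\[
    |\wh f(x)-f(x)|\le\frac\zeta2+\frac1{2\pi n}+\frac{2\radius}{\pi n}
    \le\frac{\radius}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
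Take $n=\lceil\radius\sqrt{d/\epsilon}\,\rceil$ and apply Lemma~\ref{lem:moments}
with $\xi=\zeta$. With probability at least $1-\delta$, Lemma~\ref{lem:combine}
applies and gives the pointwise bound. Since $\E\norm{x}^2=d$, it follows that
$\E[(\wh f(x)-y)^2]\le\epsilon$.

Because $d\radius/\epsilon\ge2$, each of $d^k$, $k$, $\radius$, and $1/\zeta$ is at
most $(d\radius/\epsilon)^{O(k)}$. This gives the running time and the sample
complexity. One evaluation of $\wh f$ consists of $2k+1$ tensor contractions and
$n^2$ linear systems of size $k$, so it takes
$O(k^2d^{4k}+k^3n^2)\le(d\radius/\epsilon)^{O(k)}$ operations.
\end{proof}

\section{Returning a Network of Width \texorpdfstring{$k$}{k}}
\label{sec:proper}

If a network is wanted as the output, we can follow Algorithm~\ref{alg:main} with
the usual PCA and search, as in~\cite{DKKZ,CDGKM,CN}. The comparison of $f$ with
its projection below follows~\cite{DK}, who anticipated a nearly proper learner
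with this running time.

\begin{corollary}
The guarantee of Theorem~\ref{thm:main} can be met by a ReLU network of width at
most $k$, using $(d\radius/\epsilon)^{O(k)}\log(1/\delta)$ samples and time
$(dk\radius/\epsilon)^{O(k^2)}\log(1/\delta)$.
\end{corollary}

\begin{proof}
Let $n=\lceil6\radius\sqrt{d/\epsilon}\,\rceil$, $\tau=\radius/n$, and
$\rho=\zeta/(9k)$. Flatten each $T_\ell$ into a $d\times d^{\ell-1}$ matrix and
place these side by side. The resulting matrix $A$ has its columns in the span of
the $u_i$, so its rank is at most $k$. Lemma~\ref{lem:moments} with
$\xi=\rho/(2k+1)$ gives, with probability at least $1-\delta$, estimates
$\wh T_\ell$ whose corresponding matrix satisfies $\norm{\wh A-A}_F\le\rho$. Let
$\wh f$ be the function built from them.

\emph{Projection.} Let $V$ be the span of the top $\min(k,d)$ left singular vectors
of $\wh A$, and let $\Pi$ be the orthogonal projector onto $V$. Then $\Pi\wh A$ is
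a best approximation to $\wh A$ of rank at most $k$. So
$\norm{(\Id-\Pi)\wh A}_F\le\rho$, and hence $\norm{(\Id-\Pi)A}_F\le2\rho$. The
network $f\circ\Pi$ has weight vectors $\Pi u_i$ and moment tensors
$\Pi^{\otimes\ell}T_\ell$. Applying $\Pi$ to one mode of the symmetric tensor
$T_\ell$ at a time, we get
\[
    \norm{\Pi^{\otimes\ell}T_\ell-\wh T_\ell}_F\le2\ell\rho+\rho\le\zeta .
\]
So Lemma~\ref{lem:combine} applies to both $f$ and $f\circ\Pi$. On the unit ball,
each is within $\tau$ of $\wh f$, and they are within $2\tau$ of each other.

\emph{Search.} Let $G$ consist of the points in the unit ball of $V$ whose
coordinates, in a fixed orthonormal basis of $V$, are multiples of $1/(2k^2n)$.
This is a $1/(2kn)$-net of that ball, of size $(kn)^{O(k)}$. Among the
$(kn)^{O(k^2)}$ networks
\[
    g(x)=\radius\sum_{i=1}^k\sigma_i\,\relu(\iprod{w_i,x}),
    \qquad\sigma_i\in\{\pm1\},\ w_i\in G,
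\]
output one that minimizes $\max_{x\in G}|g(x)-\wh f(x)|$.

Rounding each $|\lambda_i|\,\Pi u_i/\radius$ to $G$ gives a candidate within $\tau$
of $f\circ\Pi$ on the unit ball, so the minimum is at most $2\tau$. The output $g$
is therefore within $3\tau$ of $f\circ\Pi$ on $G$. The difference $g-f\circ\Pi$ is
$2k\radius$-Lipschitz and depends only on $\Pi x$, so its absolute value is at most
$4\tau$ on the whole unit ball. By homogeneity,
$|g(x)-f(x)|\le6\tau\norm{x}\le\sqrt{\epsilon/d}\,\norm{x}$ for all $x$.
\end{proof}

\section{Conclusion and Future Directions}

The value of a narrow network at a given point is a stable function of $2k+1$
scalar moments, even when its parameters cannot be recovered. This is enough to
prove the theorem of~\cite{CDGKM} with exponent $O(k)$.

The factor $d^{O(k)}$ cannot be avoided by a method that uses only correlations.
The factor $(1/\epsilon)^{O(k)}$ enters our proof in one place, the bound
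$\norm{p}\le kn^{2k}$ of Lemma~\ref{lem:hankel}. It would be interesting to know
whether running time $d^{O(k)}\cdot\mathrm{poly}(\radius/\epsilon)$ is possible.

\appendix

\section{Deferred Proof From Section~\ref{sec:main}}
\label{app:moments}

\subsection{Hermite polynomials}

Let $Z\sim\mathcal{N}(0,1)$. The Hermite polynomials are defined by
$e^{wt-w^2/2}=\sum_{j\ge0}\He_j(t)\,w^j/j!$. They satisfy
\[
    \E[\He_i(Z)\He_j(Z)]=j!\cdot\mathbf{1}[i=j]
    \qquad\text{and}\qquad
    t\,\He_j(t)=\He_{j+1}(t)+j\,\He_{j-1}(t),
\]
and hence $\E[Z^2\He_j(Z)^2]=(2j+1)\,j!$. For a multi-index
$\alpha\in\mathbb{Z}_{\ge0}^d$ with $|\alpha|=\ell$, let
$\He_\alpha(x)=\prod_j\He_{\alpha_j}(x_j)$. By independence of the coordinates of
$x\sim\mathcal{N}(0,\Id)$,
\begin{equation}\label{eq:hermite}
    \E\bigl[\norm{x}^2\,\He_\alpha(x)^2\bigr]
    =(d+2\ell)\prod_j\alpha_j!\le(d+2\ell)\,\ell! .
\end{equation}

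\subsection{Proof of Lemma~\ref{lem:moments}}

Let $\psi(t)=\E[\relu(Z+t)]$ and $c_\ell=\psi^{(\ell)}(0)$. We have
$\psi'(t)=\Pr[Z>-t]$ and $\psi''(t)=e^{-t^2/2}/\sqrt{2\pi}$. So $c_1=1/2$, and
\[
    c_\ell=(-1)^{\ell/2-1}\,(\ell-3)!!\big/\sqrt{2\pi}
    \qquad\text{for even }\ell\ge2,
\]
where $(-1)!!=1$. For even $\ell$ we also have
$\ell!\le\ell\,((\ell-1)!!)^2\le\ell^3((\ell-3)!!)^2$. Thus
$\ell!/c_\ell^2\le2\pi\ell^3$ for all $\ell\in L$.

Shifting the Gaussian measure by $w\in\R^d$ gives
\[
    \E\bigl[f(x)\,e^{\iprod{w,x}-\norm{w}^2/2}\bigr]
    =\E[f(x+w)]=\sum_i\lambda_i\,\psi(\iprod{u_i,w}).
\]
Since $|f(x)|\le\radius\norm{x}$, we may differentiate under the expectation.
Applying $\partial_w^\alpha$ at $w=0$, with $|\alpha|=\ell$, we obtain
\[
    \E[y\,\He_\alpha(x)]=c_\ell\sum_i\lambda_iu_i^\alpha,
    \qquad\text{where }u^\alpha=\prod_j(u)_j^{\alpha_j}.
\]
Every entry of $T_\ell$ equals $\sum_i\lambda_iu_i^\alpha$ for some such $\alpha$,
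so it is the mean of the observable variable $y\,\He_\alpha(x)/c_\ell$.
By~\eqref{eq:hermite}, the second moment of this variable is at most
\[
    \radius^2(d+2\ell)\,\ell!/c_\ell^2\le2\pi\ell^3(d+2\ell)\,\radius^2 .
\]

The mean of a variable of variance at most $\nu$ can be estimated to within
$\gamma$, with failure probability $\delta'\le1/2$, from
$O((1+\nu/\gamma^2)\log(1/\delta'))$ samples. Indeed, by Chebyshev's inequality an
average of $\lceil4\nu/\gamma^2\rceil$ samples succeeds with probability at least
$3/4$, and by Hoeffding's inequality the median of $O(\log(1/\delta'))$ independent
such averages succeeds with probability at least $1-\delta'$.

The tensors have at most $(2k+1)d^{4k}$ entries in total. Estimate each of them
with $\gamma=\xi d^{-2k}$ and $\delta'=\delta/((2k+1)d^{4k})$. By a union bound,
with probability at least $1-\delta$ we have
$\norm{\wh T_\ell-T_\ell}_F\le d^{\ell/2}\gamma\le\xi$ for all $\ell\in L$. The
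number of samples and the running time are
$\mathrm{poly}(d^k,k,\radius,1/\xi)\cdot\log(1/\delta)$. \qed

\begin{remark}\label{rem:noise}
Suppose that independent noise of mean zero and variance at most $\sigma^2$ is
added to each label. The mean of $y\,\He_\alpha(x)/c_\ell$ does not change, and its
second moment grows by at most $2\pi\ell^3\sigma^2$. So the pointwise bound of
Theorem~\ref{thm:main} still holds, at the cost of a factor $O(1+\sigma^2)$ in
samples and time.
\end{remark}

\end{document}
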